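\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\lin}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{FedPeel: A Private Federated Learning Framework with Few Rounds, and a Polynomial Round Lower Bound for Logistic Regression}
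\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning algorithms alternate between local computation and aggregation, in part to keep the data private, and their guarantees require polynomially many rounds. We ask whether so many rounds are necessary once privacy is a formal requirement. Each agent holds one example, the examples are i.i.d.\ and linearly separable with margin $\gamma$, and the protocol is locally differentially private but otherwise arbitrary. To our knowledge, lower bounds for this problem were known only against one-round protocols.

We prove that every protocol with polynomially many agents needs $\gamma^{-\Omega(1)}$ rounds to find a linear classifier with error $\gamma$. Consequently, finding an $\epsilon$-stationary point of logistic regression takes $\epsilon^{-\Omega(1)}$ rounds. We then show that a server can avoid this cost by building a nonlinear predictor. For every fixed $\delta>0$, our algorithm FedPeel uses $\widetilde\cO(\gamma^{-\delta})$ rounds and polynomially many agents, each sending one bit. With quasi-polynomially many agents it uses polylogarithmically many rounds, whereas a linear classifier still requires $\gamma^{-\Omega(1/\log\log(1/\gamma))}$ rounds. Finally, a nearly logarithmic number of rounds is necessary for any predictor.
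\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay with many agents. Algorithms such as FedAvg \cite{fedavg} and FedPD \cite{fedpd} work in rounds. The server broadcasts its state, the agents compute on their own data, and the server aggregates the replies. Rounds are expensive, and sending the raw data would make them unnecessary. A main reason for not doing so is privacy.

Zhang et al.\ \cite{fedpd} asked whether better local updates or more sophisticated aggregation can reduce the number of rounds. They proved a lower bound for linear update rules on heterogeneous non-convex problems. They also observed that a constant number of rounds suffices when all agents know the same objective. Privacy was left outside their analysis. We return to their questions with privacy as the \emph{only} restriction on the protocol, for i.i.d.\ data and the most standard convex model.

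\medskip
\noindent{\bf\underline{Problem Formulation.}} An example is a pair $\xi=(\ba,y)$ with $\ba\in\R^d$, $\norm{\ba}\le1$ and $y\in\{\pm1\}$. For a distribution $\cP$ of examples, logistic regression is the problem
\begin{equation}\label{eq:problem}
\min_{\xx\in\R^d} f(\xx)\triangleq\E_{(\ba,y)\sim\cP}\ln\big(1+e^{-y\lin{\xx,\ba}}\big).
\end{equation}
A protocol has $N$ agents and $R$ rounds. In each round the server sends arbitrary messages, and the agents reply simultaneously with messages from finite sets of any size. Everyone may use randomness, memory and unlimited computation, and an agent may speak in many rounds. The server produces the output. Fix $0<\gamma\le1/3$ and write $\Lambda\triangleq\ln(1/\gamma)$. We make three assumptions.

\begin{assumption}\label{as:iid}
{\rm\textsf{(I.I.D. Data)}} Each agent holds one example, drawn independently from $\cP$.
\end{assumption}

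\begin{assumption}\label{as:margin}
{\rm\textsf{(Margin)}} There is a unit vector $\xx^\star$ with $y\lin{\xx^\star,\ba}\ge\gamma$ almost surely under $\cP$.
\end{assumption}

Once the server's coins are fixed, its messages are determined by the transcript $\tau$ of the replies. Let $\mathsf p_i^t(\tau,\xi)$ be the probability that agent $i$, holding $\xi$ and receiving these messages, sends its part of $\tau$ in rounds $1,\dots,t$.

\begin{assumption}\label{as:ldp}
{\rm\textsf{($\alpha$-Local Privacy \cite{klnrs})}} For all server coins and all $i,t,\tau,\xi,\xi'$,
\[
\mathsf p_i^t(\tau,\xi)\le e^\alpha\,\mathsf p_i^t(\tau,\xi').
\]
\end{assumption}

We consider three goals:
\begin{itemize}
\item an \emph{$\epsilon$-stationary point}, that is, an $\xx$ with $\norm{\nabla f(\xx)}^2\le\epsilon$, as in \cite{fedpd};
\item an \emph{accurate linear classifier}, that is, an $\xx$ with $\err(\xx)\triangleq\cP[y\lin{\xx,\ba}\le0]\le\gamma$;
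\item an \emph{accurate predictor}, that is, any $h:\R^d\to\{\pm1\}$ with $\cP[h(\ba)\ne y]\le\gamma$.
\end{itemize}
One parameter serves as both margin and error, because A\ref{as:margin} remains true when $\gamma$ is decreased. A protocol \emph{finds} such an object if it outputs one with probability at least $2/3$ for every $\cP$ satisfying A\ref{as:margin}.

\medskip
\noindent{\bf\underline{Questions to address.}}

\noindent\textsf{Q1 (local updates).} With polynomially many agents, can some choice of local computation solve \eqref{eq:problem} in a subpolynomial number of rounds?

\noindent\textsf{Q2 (global aggregation).} Can the server save rounds by aggregating the replies into something other than a linear model?

\noindent\textsf{Q3 (communication efficiency).} If any predictor is allowed, do constantly many rounds suffice?

\medskip
\noindent{\bf\underline{Related Works.}} Gradient methods tolerate the noise needed for local privacy, and they reach all three goals with polynomially many agents and rounds \cite{klnrs,fgv,stu}. Acceleration reduces the dependence on the margin to $\widetilde\cO(1/\gamma)$ iterations \cite{ls}.

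The round lower bounds in \cite{as,fedpd} restrict the form of the updates, and those in \cite{nem,bjlls,wbss} restrict access to the objective to a local oracle. They do not apply here, because an agent may evaluate any function of its example. Unconditional bounds on the total number of bits, such as \cite{ak}, do not bound the number of rounds.

Smith, Thakurta and Upadhyay \cite{stu} asked how much interaction private convex optimization requires. They proved lower bounds for algorithms that see the loss only near their query points. Interaction is known to be necessary for some problems designed for that purpose \cite{klnrs,jmr}. For linear classifiers, Daniely and Feldman \cite{danf} ruled out one round when the margin is exponentially small. The closest work is that of Dagan and Feldman \cite{dagf}. They showed that one-round protocols need $\exp(\gamma^{-\Omega(1)})$ agents to learn with margin $\gamma$, even to constant error, and they proved a similar bound for convex linear models. To our knowledge, the gap between two rounds and polynomially many has remained open. See Table~\ref{tab:results}.

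\begin{table}[t]
\centering\small
\caption{\small Rounds of locally private protocols for margin and error $\gamma$, with $d\le1/\gamma$, $\alpha=1$ and $\Lambda=\ln(1/\gamma)$. Theorem~\ref{th:linear} covers $2\le L\le e^{c\sqrt\Lambda}$.}\label{tab:results}
\begin{tabular}{l||l|l|l}
\hline
Result & Output & Agents & Rounds\\
\hline
Gradient methods \cite{klnrs,fgv} & linear & $\gamma^{-\cO(1)}$ & $\le\gamma^{-\cO(1)}$\\
Dagan and Feldman \cite{dagf} & any & $\exp(\gamma^{-\Omega(1)})$ & $\ge2$\\
\hline
{\bf Theorem \ref{th:linear}} & linear & $\gamma^{-L}$ & $\ge\gamma^{-c/\ln L}$\\
{\bf Theorem \ref{th:any}} & any & $\gamma^{-L}$ & $\ge\lfloor c\Lambda/\ln(L\Lambda)\rfloor$\\
{\bf FedPeel}, degree $k$ & nonlinear & $\gamma^{-\cO(k)}$ & $\cO(\gamma^{-4/k}k^4\Lambda^5)$\\
{\bf FedPeel}, degree $\lceil\Lambda\rceil$ & nonlinear & $\gamma^{-\cO(\Lambda)}$ & $\cO(\Lambda^9)$\\
\hline
\end{tabular}
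\end{table}

\medskip
\noindent{\bf\underline{Our Main Contributions.}} The answer to Q1 is no. Every private protocol with polynomially many agents needs polynomially many rounds for logistic regression (Theorem~\ref{th:linear} and Corollary~\ref{cor:logistic}). The answer to Q3 is also no (Theorem~\ref{th:any}).

The answer to Q2 is yes. FedPeel brings the exponent in the number of rounds arbitrarily close to zero while keeping the number of agents polynomial (Theorem~\ref{th:upper}). With $\gamma^{-\Theta(\Lambda)}$ agents and $d\le1/\gamma$, the three theorems give a nearly exponential separation:
\[
\text{any predictor: }\ \Lambda^{\Theta(1)}\text{ rounds},\qquad\quad
\text{linear classifier: }\ e^{\Omega(\Lambda/\ln\Lambda)}\text{ rounds}.
\]

\section{Addressing Open Questions}

We begin with Q1. Throughout, $c>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{th:linear}
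Let $2\le L\le e^{c\sqrt\Lambda}$. There is a dimension $d\le1/\gamma$ in which the following holds under A\ref{as:iid}--A\ref{as:ldp}. Every protocol with $Ne^{2\alpha}\le\gamma^{-L}$ that finds an accurate linear classifier has
\[
R\ge\gamma^{-c/\ln L}.
\]
\end{theorem}

The theorem places no bound on the norm of the output, so it applies directly to the unconstrained problem \eqref{eq:problem}.

\begin{corollary}\label{cor:logistic}
Let $\epsilon=\gamma^4/4$. In the setting of Theorem~\ref{th:linear}, finding an $\epsilon$-stationary point of \eqref{eq:problem} takes at least $(4\epsilon)^{-c/(4\ln L)}$ rounds. So does finding an $\xx$ with $f(\xx)-\inf f\le\epsilon$.
\end{corollary}

\begin{proof}
By A\ref{as:margin},
\[
\norm{\nabla f(\xx)}\ge-\lin{\xx^\star,\nabla f(\xx)}=\E\frac{y\lin{\xx^\star,\ba}}{1+e^{y\lin{\xx,\ba}}}\ge\frac\gamma2\err(\xx).
\]
Also $\inf f=0$ and $f(\xx)\ge\err(\xx)\ln2$. Either guarantee therefore gives $\err(\xx)\le\gamma$.
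\end{proof}

\begin{remark}
The objective \eqref{eq:problem} is convex and $1/4$-smooth, with $f(0)-\inf f=\ln2$. Private gradient descent thus finds an $\epsilon$-stationary point in $\cO(1/\epsilon)$ rounds with polynomially many agents. Without privacy, one round suffices. The polynomial cost is caused by privacy alone, and it persists even for $\alpha$ of order $\Lambda$.
\end{remark}

\begin{remark}
The hard distribution, built in Appendix~\ref{app:linear}, depends on secret keys $v_1,\dots,v_T$. Its $t$-th layer ties $v_t$ to $v_{t+1}$ through a parity that cannot be detected before $v_t$ is known. A protocol therefore learns at most one key per round. Hiding parities in this way is standard \cite{kearns,bfjkmr,fpv}.

The difficulty is to force a \emph{linear} classifier to reveal the last key. An accurate classifier acts as a pseudo-distribution over guesses for the keys, in the sense of Sherali and Adams \cite{sa}. Each layer transfers correctness from one guess to the next, but it multiplies the error by the length of the parity. This alone would limit $T$ to $\cO(\Lambda)$. We take the keys to be multilinear polynomials, and we make each constraint apply only to guesses with a prescribed value at a random point. Wrong guesses then rarely share a constraint with the right one. This fact can be proved by looking at only three evaluations at a time, changing one variable per step as in the sum-check protocol \cite{lfkn}. It therefore holds for pseudo-distributions too, and errors add across layers instead of multiplying.
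\end{remark}

We next address Q3. The proof is in Appendix~\ref{app:any}.

\begin{theorem}\label{th:any}
Let $L\ge2$. There is a dimension $d\le1/\gamma$ in which the following holds under A\ref{as:iid}--A\ref{as:ldp}. Every protocol with $Ne^{2\alpha}\le\gamma^{-L}$ that finds an accurate predictor has
\[
R\ge\big\lfloor c\Lambda/\ln(L\Lambda)\big\rfloor.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{th:any} hides information by matching moments, as in \cite{dagf}, and applies this recursively to a decision list. It covers many rounds, but it concerns error $\gamma$, whereas the one-round bound of \cite{dagf} holds for constant error.
\end{remark}

\section{The FedPeel Framework}

Theorem~\ref{th:any} is much weaker than Theorem~\ref{th:linear}. This section shows that it has to be.

\subsection{The Proposed Algorithm}

Fix an integer $k\ge1$ and put $\beta\triangleq\gamma^{1/k}$. Define the polynomial features
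\[
\phi(\ba)\triangleq2^{-k/2}(1,\ba)^{\otimes k}\in\R^D,\qquad D\triangleq(d+1)^k,
\]
which have norm at most $1$. With $\phi=\phi(\ba)$, define the $2D\times2D$ matrices
\[
Q(\ba)\triangleq\begin{pmatrix}\phi\phi^\top&0\\0&\phi\phi^\top\end{pmatrix},\qquad
Y(\ba)\triangleq\begin{pmatrix}\phi\phi^\top&0\\0&-\phi\phi^\top\end{pmatrix}.
\]
They satisfy $-Q\preceq Y\preceq Q$. Newman's rational approximation of the sign function \cite{newman} gives an unknown vector $u$ such that, on every example,
\[
y\,u^\top Y(\ba)u\ge\beta\,u^\top Q(\ba)u>0.
\]
This relative margin $\beta$ is far larger than $\gamma$. However, a few examples may carry almost all of the mass $\E[u^\top Q(\ba)u]$, and then they dominate the averages that the server sees.

The oracle in Algorithm~\ref{alg:peel} peels off such examples without knowing $u$. Each of its phases either finds a predictor that is correlated with the label, or removes half of this mass while discarding few examples. Algorithm~\ref{alg:main} boosts the oracle. The parameters are
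\begin{equation}\label{eq:params}
\begin{gathered}
\nu=\frac{\gamma^{2k}}{4^{k+1}},\qquad H=\Big\lceil\log_2\frac4\nu\Big\rceil,\qquad \eta=\frac\beta{256},\qquad J=\Big\lceil\frac{2^{14}\ln(2D)}{\beta^2}\Big\rceil,\\
\zeta=\frac{\nu\beta}{384},\qquad g=\frac\beta{32H},\qquad B=\Big\lceil\frac4{g^2}\ln\frac4\gamma\Big\rceil,\qquad w_{\max}=\frac{2B}\gamma.
\end{gathered}
\end{equation}

Each line marked \textsf{Aggregate} takes one round. To estimate $\E_\cP\varphi$ for a function $\varphi$ with values in $[-1,1]$, the server assigns $\varphi$ to a fresh group of agents. Each of them replies with one random sign whose mean is $\alpha\varphi(\xi)/3$. Matrices are estimated entry by entry and then symmetrized. Matrix errors are measured in the spectral norm.

\begin{algorithm}[t]
\small
\caption{FedPeel}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Initialize:} score $F\equiv0$ and weight $w\equiv1$
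\FOR{$b=1,\dots,B$}
\STATE \textsf{Aggregate:} estimate $\E_\cP w$ within $\gamma/8$; leave the loop if the estimate is at most $3\gamma/8$
\STATE $h\leftarrow\mathrm{Peel}(\mu)$, where $\mu$ has density $w/\E_\cP w$ with respect to $\cP$
\STATE $F\leftarrow F+h$ and $w(\ba,y)\leftarrow w(\ba,y)\exp(-g\,y\,h(\ba)/2)$
\STATE Set $w$ to $0$ wherever it exceeds $w_{\max}$
\ENDFOR
\STATE {\bf Output:} the sign of $F$, with ties broken arbitrarily
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\small
\caption{Oracle $\mathrm{Peel}(\mu)$}\label{alg:peel}
\begin{algorithmic}
\STATE {\bf Initialize:} $S=\R^d$
\FOR{phase $=1,\dots,H$}
\STATE \textsf{Aggregate:} estimate $G=\E_\mu[\ind_S(\ba)Q(\ba)]$ within $\zeta$ by $\widehat G$
\STATE $W=(\widehat G+\frac\nu3I)^{-1/2}$
\FOR{$j=1,\dots,J$}
\STATE $X_j=\exp(\eta\sum_{i<j}\widehat M_i)\big/\tr\exp(\eta\sum_{i<j}\widehat M_i)$
\STATE $\pi_j(\ba)=\lin{X_j,WQ(\ba)W}$ and $S_j=\{\ba\in S:\sum_{i\le j}\pi_i(\ba)\le2HJ\}$
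\STATE \textsf{Aggregate:} estimate $\E_\mu[\ind_{S_j}(\ba)\,y\,Y(\ba)]$ within $\zeta$ by $\widehat Y_j$
\STATE $\widehat M_j=W\widehat Y_jW$
\ENDFOR
\IF{$\frac1J\sum_j\langle X_j,\widehat M_j\rangle\ge\beta/8$}
\STATE {\bf Return} $h(\ba)=\frac1{2HJ}\sum_j\ind_{S_j}(\ba)\lin{X_j,WY(\ba)W}$
\ENDIF
\STATE $S\leftarrow S_J$
\ENDFOR
\STATE {\bf Return} $h\equiv0$ (not reached when the estimates are accurate)
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Complexity Analysis}

The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:upper}
Suppose A\ref{as:iid}--A\ref{as:margin} hold, and let $k\ge1$ and $0<\alpha\le1$. Then FedPeel satisfies A\ref{as:ldp} and finds an accurate predictor with
\[
R=\cO\big(\gamma^{-4/k}k^4\Lambda^4\ln(2d)\big)\quad\text{rounds and}\quad N=\alpha^{-2}(d/\gamma)^{\cO(k)}\quad\text{agents}.
\]
Each agent sends a single bit.
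\end{theorem}

\begin{remark}[{\bf Communication complexity}]
For fixed $\delta>0$, the choice $k=\lceil4/\delta\rceil$ gives $\widetilde\cO(\gamma^{-\delta})$ rounds with polynomially many agents. For $d\le1/\gamma$ and $N=\gamma^{-L}$, the exponent of $1/\gamma$ in $R$ is $\cO(1/L)$, while Theorem~\ref{th:linear} requires $\Omega(1/\ln L)$ for linear outputs. So FedPeel beats every protocol with a linear output by a polynomial factor once $L$ is a large constant. The choice $k=\lceil\Lambda\rceil$ gives $\cO(\Lambda^8\ln(2d))$ rounds.
\end{remark}

\begin{remark}[{\bf Computation complexity}]
Every function that the server broadcasts, and the final predictor, is described by $\cO(R)$ matrices of order $2D$. Evaluating it takes $(d/\gamma)^{\cO(k)}$ operations on real numbers. Apart from averaging and matrix products, the server computes one matrix exponential or inverse square root per round.
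\end{remark}

\subsection{Connection with Other Algorithms}

\noindent{\bf FedAvg and FedPD.} Applied to \eqref{eq:problem}, these methods output a vector $\xx$. Every locally private version of them is therefore subject to Corollary~\ref{cor:logistic}, whatever its local solver or its pattern of communication.

\medskip
\noindent{\bf Boosting.} Algorithm~\ref{alg:main} is AdaBoost \cite{fs} with a fixed step and a cutoff on large weights. The usual weak learner for margin $\gamma$ has advantage of order $\gamma$. Long and Servedio \cite{ls} showed that parallel calls to such a learner do not reduce the $\Omega(1/\gamma^2)$ stages of boosting. FedPeel saves rounds because its oracle has the much larger advantage $\Omega(\gamma^{1/k}/(k\Lambda))$.

\medskip
\noindent{\bf Rational Approximation and Filtering.} Rational approximation has been used to learn intersections of halfspaces with a margin \cite{ks}. Matrix multiplicative weights \cite{ak} has been used to remove outliers in few iterations in robust mean estimation \cite{dhl}. Algorithm~\ref{alg:peel} combines these ideas, with the mass of the unknown denominator $u^\top Q(\ba)u$ as its measure of progress.

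\section{Conclusion}

Under local privacy, with one example per agent and polynomially many agents, logistic regression requires polynomially many rounds even on i.i.d.\ separable data. Most of this cost comes from insisting on a linear model, and a different aggregation rule avoids it.

Several questions remain open. The exponent in Theorem~\ref{th:linear} is small, it decreases with $L$, and we do not know its optimal value. Our lower bounds do not cover constant classification error or approximate differential privacy. We also do not know whether polylogarithmically many rounds can be achieved with polynomially many agents.

\appendix

\section{A Protocol Learns One Key per Round}\label{app:hybrid}

Both lower bounds use the following notion. Let $v=(v_1,\dots,v_T)$ consist of independent random keys from finite sets, and let $\cP_v$ be a distribution of examples. Call the family $\{\cP_v\}$ \emph{$\iota$-hidden} if for every $1\le t<T$ there is a distribution $\cP_v^{(t)}$, depending only on $v_1,\dots,v_t$, such that
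\begin{equation}\label{eq:hidden}
\E_{v_t,\dots,v_T}\Big|\E_{\cP_v}\varphi-\E_{\cP_v^{(t)}}\varphi\Big|\le\iota
\end{equation}
for all fixed $v_1,\dots,v_{t-1}$ and every function $\varphi$ with $|\varphi|\le1$.

\begin{lemma}\label{le:hybrid}
Run a protocol satisfying A\ref{as:iid} and A\ref{as:ldp}, with $R<T$ rounds, on an $\iota$-hidden family. The joint law of $v$ and the output is within total variation distance $NRe^{2\alpha}\iota$ of a law in which $v$ has the same distribution and $v_T$ is independent of $(v_1,\dots,v_{T-1},\text{output})$.
\end{lemma}

\begin{proof}
It suffices to treat fixed server coins. Under a distribution $\cP$, the transcript of the first $t$ rounds has probability $\prod_i\E_\cP\mathsf p_i^t(\tau,\xi)$. So the replies in round $t$ are independent given the past $\tau_{<t}$. By A\ref{as:ldp}, the set of transcripts of positive probability does not depend on $\cP$.

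Fix a possible past, an agent $i$ and a reference example $\xi_0$. For each possible reply $m$, put
\[
\kappa(m)=\frac{\mathsf p_i^t(\tau_{<t},m,\xi_0)}{\mathsf p_i^{t-1}(\tau_{<t},\xi_0)},\qquad
\varphi_m(\xi)=\frac{\mathsf p_i^t(\tau_{<t},m,\xi)}{\mathsf p_i^t(\tau_{<t},m,\xi_0)}\in[e^{-\alpha},e^\alpha],
\]
where $\mathsf p_i^0=1$. Then $\kappa$ is a probability vector. Under $\cP$, the conditional law of the reply is proportional to $\kappa(m)\E_\cP\varphi_m$, and these numbers sum to at least $e^{-\alpha}$. If two nonnegative vectors $s,s'$ are normalized, their total variation distance is at most $\norm{s-s'}_1/\norm s_1$. Hence the conditional laws of the reply under $\cP$ and $\cP'$ are at distance at most
\begin{equation}\label{eq:reply}
e^\alpha\sum_m\kappa(m)\,\big|\E_\cP\varphi_m-\E_{\cP'}\varphi_m\big|.
\end{equation}

Define an ideal process that draws $v$ and then generates round $t$ from its conditional law under $\cP_v^{(t)}$, given $\tau_{<t}$. In this process $(v_t,\dots,v_T)$ is independent of $(v_1,\dots,v_{t-1},\tau_{<t})$. By \eqref{eq:hidden} and \eqref{eq:reply}, the real and ideal conditional laws of round $t$ are at distance at most $Ne^{2\alpha}\iota$, on average over the ideal law of $(v,\tau_{<t})$. Coupling the two processes round by round gives the bound. The ideal output has the required independence because $R<T$.
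\end{proof}

\section{Proof of Theorem \ref{th:linear}}\label{app:linear}

\subsection{Notation.}

The notation of this appendix is local to it. Let $r,T\ge2$ be integers, let $K=2^r$, and let $q\ge8KrT$ be prime. Let $\cK$ be the space of multilinear polynomials $\F_q^r\to\F_q$, so that $|\cK|=q^K$. By the Schwartz--Zippel lemma, two distinct members of $\cK$ agree on at most an $r/q$ fraction of $\F_q^r$.

The keys $v_1,\dots,v_T$ are independent and uniform in $\cK$. We write $u=(u_1,\dots,u_T)$ for a variable ranging over $\cK^T$, and we set $u_0=v_0=0$.

A \emph{reading} is a map $u\mapsto u_t(b)$ with $0\le t\le T$ and $b\in\F_q^r$. A \emph{cell} is the indicator function on $\cK^T$ that three readings, not necessarily distinct, take three prescribed values. Counted with repetitions, there are
\[
D=\big((T+1)q^{r+1}\big)^3
\]
cells. The constant function $1$ is a cell. Every nonnegative function of three readings is a nonnegative combination of cells.

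Let $V$ be the real span of the cells, a space of functions on $\cK^T$. For $p\in V$, let $\norm p$ be the least Euclidean norm of a coefficient vector that represents $p$ in terms of the $D$ cells. Let $\norm p_1\ge\norm p$ be the least $\ell_1$ norm of such a vector. The norm $\norm\cdot$ is a quotient of a Euclidean norm, so it identifies $V$ with $\R^d$ for some $d\le D$. By Cauchy--Schwarz,
\begin{equation}\label{eq:eval}
|p(u)|\le\sqrt D\,\norm p\qquad\text{for all }p\in V,\ u\in\cK^T.
\end{equation}

\subsection{Main Constructions.}

A \emph{seed} $\omega$ consists of
\begin{itemize}
\item a layer $t\in\{0,\dots,T-1\}$ and points $b_0,b_1,\dots,b_K,b'\in\F_q^r$;
\item tables $s_1,\dots,s_K,s':\F_q\to\{0,1\}$;
\item a value $e\in\F_q$ and an integer $m\in\{0,\dots,K\}$.
\end{itemize}
It defines an integer-valued function $\ell_\omega$ and a \emph{test} $p_\omega$:
\[
\ell_\omega(u)=\sum_{j=1}^Ks_j(u_t(b_j))+s'(u_{t+1}(b'))-m,\qquad
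p_\omega(u)=\ind[u_t(b_0)=e]\,\big(\ell_\omega(u)^2-1\big).
\]
The function $\ell_\omega$ is a combination of one-reading indicators whose coefficients have absolute sum at most $(K+1)q+K\le2Kq$. Expanding the square shows that
\begin{equation}\label{eq:test}
p_\omega\in V,\qquad\norm{p_\omega}_1\le4K^2q^2+1\le D,\qquad p_\omega\ge-1.
\end{equation}

A \emph{planted} seed is a uniform seed conditioned on $\ell_\omega(v)$ being odd. Because of $s'$, this event has probability $1/2$ in every layer. Planted seeds therefore have density $1+\chi_v$ with respect to uniform seeds, where
\[
\chi_v(\omega)=-(-1)^{\ell_\omega(v)}.
\]
They satisfy $p_\omega(v)\ge0$.

Put $\theta=D^{-3}$. To sample from $\cP_v$, let $p$ be a uniform cell with probability $1/2$, and otherwise let $p=p_\omega$ for a planted seed. Draw an independent uniform sign $y$, and output $(\ba,y)$ with
\[
\ba=y\,\frac{p+\theta\cdot1}{2D}\in V.
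\]

\subsection{Properties.}

\begin{lemma}\label{le:valid}
Each $\cP_v$ is supported on examples with $\norm\ba\le1$ and has margin at least $D^{-5}$. The family $\{\cP_v\}$ is $(r/q)^{K/2}$-hidden.
\end{lemma}

\begin{proof}
The norm bound follows from \eqref{eq:test}. By \eqref{eq:eval}, evaluation at $v$ is the inner product with a vector of norm at most $\sqrt D$. Let $\xx^\star$ be that vector, normalized. Since $p(v)\ge0$, we get $y\lin{\xx^\star,\ba}\ge\theta/(2D^{3/2})\ge D^{-5}$.

Define $\cP_v^{(t)}$ like $\cP_v$, but with uniform seeds in the layers $t,\dots,T-1$. It depends only on $v_1,\dots,v_t$. The map from $(\omega,y)$ to the example does not involve $v$. So for $|\varphi|\le1$ there is a function $\bar\varphi$ of the seed, bounded by $1$ and not depending on $v$, such that
\[
\E_{\cP_v}\varphi-\E_{\cP_v^{(t)}}\varphi=\frac1{2T}\sum_{i=t}^{T-1}\E^{(i)}[\bar\varphi\chi_v].
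\]
Here $\E^{(i)}$ averages over uniform seeds of layer $i$.

Fix $i\ge t$ and $v_{i+1}$. Write $\chi_x$ for $\chi_v$ on layer $i$ when $v_i=x$. For $x,x'\in\cK$, averaging over the tables and the points gives
\[
\Gamma(x,x')\triangleq\E^{(i)}[\chi_x\chi_{x'}]=\Big(\Pr_b[x(b)=x'(b)]\Big)^K.
\]
So $\Gamma$ is symmetric and nonnegative, and $\E_{x'}\Gamma(x,x')\le q^{-K}+(r/q)^K\le2(r/q)^K$ for every $x$. Let $n_x=\E^{(i)}[\bar\varphi\chi_x]$. By Cauchy--Schwarz and $|n_xn_{x'}|\le(n_x^2+n_{x'}^2)/2$,
\[
\big(\E_xn_x^2\big)^2=\Big(\E^{(i)}\big[\bar\varphi\,\E_x[n_x\chi_x]\big]\Big)^2
\le\E_{x,x'}\big[n_xn_{x'}\Gamma(x,x')\big]\le2(r/q)^K\,\E_xn_x^2.
\]
Hence $\E_x|n_x|\le\sqrt2\,(r/q)^{K/2}$. Summing over $i$ proves \eqref{eq:hidden}.
\end{proof}

A \emph{pseudo-expectation} is a linear functional $\lambda$ on $V$ that is nonnegative on cells and has $\lambda(1)=1$. It preserves every pointwise inequality that involves only three readings. In particular it maps cells into $[0,1]$, so $|\lambda(p)|\le\norm p_1$. Write
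\[
A_{t,b}=\ind[u_t(b)=v_t(b)],\qquad\bar A_{t,b}=1-A_{t,b},\qquad\sigma_t=\E_b\lambda(A_{t,b}).
\]
The next lemma is the step that keeps errors from multiplying.

\begin{lemma}\label{le:purify}
For every pseudo-expectation $\lambda$ and all $t$ and $b$,
\[
\E_{b_0}\lambda(A_{t,b_0}\bar A_{t,b})\le r/q.
\]
\end{lemma}

\begin{proof}
Let $\varrho(x,x')=\lambda(A_{t,x}\bar A_{t,x'})$ for points $x,x'\in\F_q^r$. The pointwise inequality
\[
A_{t,x}\bar A_{t,x''}\le A_{t,x}\bar A_{t,x'}+A_{t,x'}\bar A_{t,x''}
\]
involves three readings, so $\varrho(x,x'')\le\varrho(x,x')+\varrho(x',x'')$. Let $b^{(i)}$ take its first $i$ coordinates from $b_0$ and the others from $b$. Then
\[
\varrho(b_0,b)\le\sum_{i=1}^r\varrho(b^{(i)},b^{(i-1)}).
\]

Fix the first $i-1$ coordinates of $b_0$. Then $b^{(i-1)}$ is fixed, and $b^{(i)}$ is uniform on the line $\mathcal L$ through it in direction $i$. Consider the function
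\[
\sum_{x\in\mathcal L}A_{t,x}\bar A_{t,b^{(i-1)}}\in V.
\]
It depends on only two readings, because $u_t$ is affine on $\mathcal L$. It is at most $1$, because an affine function $u_t-v_t$ that is nonzero at $b^{(i-1)}$ has at most one root on $\mathcal L$. So $\lambda$ assigns it a value of at most $1$. This gives $\E\varrho(b^{(i)},b^{(i-1)})\le1/q$ for each $i$.
\end{proof}

\begin{lemma}\label{le:transfer}
Let $\cE_t$ be the event that the seed has layer $t$ and satisfies
\[
e=v_t(b_0),\qquad s'(v_{t+1}(b'))=1,\qquad m=\sum_js_j(v_t(b_j)).
\]
For a planted seed, $\cE_t$ has probability $1/(Tq(K+1))\ge2/D$. Moreover, as an identity in $V$,
\[
\E[p_\omega\mid\cE_t]=\frac12\,\E_{b_0,b}\Big[A_{t,b_0}\big(K\bar A_{t,b}-\bar A_{t+1,b}\big)\Big].
\]
\end{lemma}

\begin{proof}
On $\cE_t$ we have $\ell_\omega(v)=1$, so the planted density equals $2$ there. The probability is thus $2\cdot\frac1T\cdot\frac1q\cdot\frac12\cdot\frac1{K+1}$. Given $\cE_t$, the points and the tables $s_j$ remain independent and uniform, and $s'$ is uniform apart from its one prescribed entry. Also
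\[
\ell_\omega(u)=\sum_j\Delta_j+s'(u_{t+1}(b')),\qquad\Delta_j=s_j(u_t(b_j))-s_j(v_t(b_j)).
\]
Fix $u$ and the points. The summands are independent, with $\E\Delta_j=0$ and $\E\Delta_j^2=\bar A_{t,b_j}/2$. The last summand has second moment $1-\bar A_{t+1,b'}/2$. Hence
\[
\E\ell_\omega(u)^2-1=\frac12\Big(\sum_j\bar A_{t,b_j}-\bar A_{t+1,b'}\Big).
\]
Multiply by $\ind[u_t(b_0)=e]=A_{t,b_0}$ and average over the points.
\end{proof}

We now turn classifiers into pseudo-expectations. Call $\xx\in V$ \emph{admissible} if $\lin{\xx,p+\theta\cdot1}>0$ for every cell $p$. Taking $p=1$ shows that then $\lin{\xx,1}>0$, and we define
\[
\lambda_\xx(p)=\frac1{1+q^3\theta}\left(\frac{\lin{\xx,p}}{\lin{\xx,1}}+q^3\theta\,\E_u\,p(u)\right),\qquad u\text{ uniform in }\cK^T.
\]
Readings are $\F_q$-linear in $u$, so every nonzero cell has mean at least $q^{-3}$. Therefore $\lambda_\xx$ is a pseudo-expectation. Neither admissibility nor $\lambda_\xx$ depends on $v$.

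\begin{lemma}\label{le:decode}
If $\err(\xx)\le D^{-5}$ under $\cP_v$, then $\xx$ is admissible and $\lambda_\xx$ has $\sigma_T\ge3/4$.
\end{lemma}

\begin{proof}
Every cell is drawn with probability at least $1/(2D)>D^{-5}$, so $\xx$ is admissible. Write $\lambda=\lambda_\xx$.

If the examples coming from $p_\omega$ are classified correctly, then $\lin{\xx,p_\omega}/\lin{\xx,1}>-\theta$. Since $p_\omega\ge-1$, this gives $\lambda(p_\omega)\ge-(1+q^3)\theta\ge-D^{-2}$. Every other test has $\lambda(p_\omega)\ge-D$ by \eqref{eq:test}. Under $\cP_v$, tests from $\cE_t$ have total probability at least $1/D$, so at most a $D^{-4}$ fraction of them is misclassified. Thus
\[
\lambda\big(\E[p_\omega\mid\cE_t]\big)\ge-D^{-2}-D^{-3}\ge-2D^{-2}.
\]
Now use $A_{t,b_0}-A_{t+1,b}\le A_{t,b_0}\bar A_{t+1,b}$, then Lemma~\ref{le:transfer}, and then Lemma~\ref{le:purify}:
\begin{align*}
\sigma_t-\sigma_{t+1}&\le\E_{b_0,b}\lambda(A_{t,b_0}\bar A_{t+1,b})\\
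&\le K\,\E_{b_0,b}\lambda(A_{t,b_0}\bar A_{t,b})+4D^{-2}\le\frac{Kr}q+4D^{-2}\le\frac1{4T}.
\end{align*}
Finally, $\sigma_0=1$ because $u_0=v_0$. Summing over $t$ completes the proof.
\end{proof}

\subsection{Main Result for Theorem \ref{th:linear}.}

Let $r$ be the least positive integer with $2^r\ge240r(L+2)$. Then $2\le r\le C\ln L$ for an absolute constant $C$. Take $c\le1/(240C)$. The hypothesis $\ln L\le c\sqrt\Lambda$ then gives $\Lambda\ge900r^2$. By Bertrand's postulate, there is a prime $q$ with
\[
e^{15r}\le e^{\Lambda/(60r)}\le q\le e^{\Lambda/(30r)}.
\]
Put $T=\lfloor\sqrt q\rfloor$. Since $\sqrt q\ge8r2^r$, we have $q\ge8KrT$, as required. Moreover,
\[
D^5\le q^{15r+30}\le q^{30r}\le1/\gamma,\qquad
(r/q)^{K/2}\le q^{-K/4}\le e^{-\Lambda K/(240r)}\le\gamma^{L+2}.
\]
So $d\le1/\gamma$. By Lemma~\ref{le:valid}, every $\cP_v$ satisfies A\ref{as:margin} and the family is $\gamma^{L+2}$-hidden.

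Suppose $R<T$. By Lemma~\ref{le:decode}, an accurate output is admissible and has $\sigma_T\ge3/4$. For a fixed admissible $\xx$, the quantity $\sigma_T$ is a nonnegative function of $v_T$. Its mean is $\lambda_\xx(1)/q=1/q$, because each $v_T(b)$ is uniform in $\F_q$. By Markov's inequality and Lemma~\ref{le:hybrid}, the success probability, averaged over $v$, is at most
\[
\frac4{3q}+NTe^{2\alpha}\gamma^{L+2}\le\frac4{3q}+\gamma<\frac23.
\]
A protocol that finds an accurate linear classifier must therefore have
\[
R\ge T\ge q^{1/4}\ge e^{\Lambda/(240r)}\ge\gamma^{-c/\ln L}.
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:any}}\label{app:any}

\subsection{Notation.}

The notation is again local. Put
\[
k=\big\lceil\log_4(10\gamma^{-L-1})\big\rceil,\qquad n=16k^4,\qquad T=\Big\lfloor\frac\Lambda{2\ln(32n)}\Big\rfloor.
\]
Since $\ln(32n)=\cO(\ln(L\Lambda))$, it suffices to prove $R\ge T$, and we may assume $T\ge1$. Note that $\gamma\le(32n)^{-2T}$.

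Let $Z$ be the sum of $n$ independent uniform signs, and let $p_0=\Pr[Z=0]$. Then $1/(2n)\le p_0\le1/3$. Define $\omega(s)=\ind[s>0]/\Pr[Z>0]$. Its nonzero value lies in $[2,3]$.

\subsection{Main Constructions.}

We need a bounded function that equals $1$ at zero, vanishes on negative inputs and is hard to detect. Placing its support on squares is an idea from \v{S}palek's dual polynomial for OR \cite{spalek}.

\begin{lemma}\label{le:mask}
There is a function $\psi:\mathbb Z\to[-4,4]$ with $\psi(0)=1$, $\psi(s)=0$ for $s<0$, and $\E\psi(Z)=0$, such that every Fourier coefficient of $z\mapsto\psi(\sum_iz_i)$ on $\{\pm1\}^n$ has absolute value at most $4^{1-k}$.
\end{lemma}

\begin{proof}
Let $\psi(0)=1$. For $1\le j\le k$, let
\[
\psi(4j^2)=2(-1)^j\,\frac{\binom{2k}{k+j}}{\binom{2k}k}\cdot\frac{p_0}{\Pr[Z=4j^2]},
\]
and let $\psi$ vanish elsewhere. We have $|\psi|\le4$ because
\[
\frac{\Pr[Z=4j^2]}{p_0}=\prod_{i=1}^{2j^2}\Big(1-\frac{2i-1}{n/2+i}\Big)\ge1-\frac{8j^4}n\ge\frac12.
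\]
For a polynomial $P$ of degree less than $k$,
\[
\E[\psi(Z)P(Z)]=\frac{p_0}{\binom{2k}k}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}P(4j^2)=0,
\]
since the sum is a difference of order $2k$ of a polynomial in $j$ of smaller degree. For $S\subseteq[n]$, the conditional mean of $\prod_{i\in S}z_i$ given $Z$ is a polynomial in $Z$ of degree $|S|$. Hence $\widehat\psi(S)=0$ for $|S|<k$.

On the support of $\psi$, the number $n/2-2j^2$ of negative signs is even. So $\widehat\psi(S)=\widehat\psi([n]\setminus S)$, and the coefficients with $|S|>n-k$ vanish too. For the remaining sets, symmetry and Parseval's identity give $\widehat\psi(S)^2\le16/\binom nk\le16^{1-k}$.
\end{proof}

Let the keys be independent and uniform in $\{\pm1\}^n$. For $z=(z_1,\dots,z_T)\in(\{\pm1\}^n)^T$, put $Z_t=\lin{v_t,z_t}$ and define
\[
\rho_T=\omega(Z_T),\qquad\rho_t=\omega(Z_t)+\tfrac1{16}\psi(Z_t)\,\rho_{t+1}\quad(t<T).
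\]
By backward induction, $0\le\rho_t\le4$, and $\rho_t$ has mean $1$ under uniform $z$. To sample from $\cP_v$, draw $z$ with density $\rho_1$ and an independent uniform sign $y$, and set $\ba=yz/\sqrt{nT}$. The dimension is $nT\le1/\gamma$.

\subsection{Main Result for Theorem \ref{th:any}.}

\noindent{\bf Margin.} If $\rho_1(z)>0$, then some $Z_t$ is nonzero, and the first nonzero one is at least $2$. Let $\xx$ have blocks $(2n)^{-t}v_t$, so that $\norm\xx\le1$. Since $n\sum_{s>t}(2n)^{-s}\le(2n)^{-t}$, we get $\lin{\xx,z}\ge(2n)^{-T}$. The margin is therefore at least $(2n)^{-T}/\sqrt{nT}\ge\gamma$.

\medskip
\noindent{\bf Hiding.} Define $\cP_v^{(t)}$ by starting the recursion from $\omega(Z_t)$ in place of $\rho_t$. This distribution depends only on $v_1,\dots,v_t$. The two densities of $z$ differ by
\[
\psi(Z_t)\cdot16^{-t}\psi(Z_1)\cdots\psi(Z_{t-1})\rho_{t+1}.
\]
The second factor is bounded by $1/4$ and involves neither $z_t$ nor $v_t$. Fix all keys except $v_t$, and integrate out $y$ and the other blocks. The difference in \eqref{eq:hidden} becomes $\E_{z_t}[\bar\varphi(z_t)\psi(Z_t)]$, where $|\bar\varphi|\le1/4$ and $\bar\varphi$ does not depend on $v_t$. By Lemma~\ref{le:mask}, its second moment over $v_t$ is
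\[
\sum_S\widehat{\bar\varphi}(S)^2\,\widehat\psi(S)^2\le16^{-k}.
\]
So the family is $4^{-k}$-hidden.

\medskip
\noindent{\bf Prediction.} Fix a predictor $h$ and the keys $v_1,\dots,v_{T-1}$, and compare the last keys $v_T$ and $-v_T$. They define the same set
\[
\cE=\{z:Z_1=\dots=Z_{T-1}=0,\ Z_T\ne0\}.
\]
For $z\in\cE$, the input $\ba=z/\sqrt{nT}$ has opposite labels under the two keys. Under each of them it has probability $2^{-nT}16^{1-T}/(2\Pr[Z>0])$. Since $2^{-nT}|\cE|=2p_0^{T-1}\Pr[Z>0]$, the two errors of $h$ sum to at least
\[
(p_0/16)^{T-1}\ge(32n)^{-T}>2\gamma.
\]
So $h$ is accurate for at most half of the values of $v_T$. If $R<T$, Lemma~\ref{le:hybrid} bounds the average success probability by
\[
\frac12+NTe^{2\alpha}4^{-k}\le\frac12+\frac1{10}<\frac23.
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

We use the parameters in \eqref{eq:params}. We first assume that all estimates have the accuracy stated in the algorithms, and we account for sampling at the end.

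\begin{lemma}\label{le:witness}
There is a vector $u\in\R^{2D}$ with $\norm u\le1$ such that every example with $y\lin{\xx^\star,\ba}\ge\gamma$ satisfies
\[
\nu\le u^\top Q(\ba)u\le1,\qquad y\,u^\top Y(\ba)u\ge\beta\,u^\top Q(\ba)u.
\]
\end{lemma}

\begin{proof}
Let
\[
P_\pm(\ba)=\prod_{i=1}^k\big(\beta^i\pm\lin{\xx^\star,\ba}\big)=\lin{u_\pm,\phi(\ba)},\qquad u_\pm=2^{k/2}\bigotimes_{i=1}^k(\beta^i,\pm\xx^\star).
\]
Then $\norm{u_\pm}\le2^k$. Put $u=2^{-k-1}(u_+,u_-)$, so that
\[
u^\top Qu=4^{-k-1}(P_+^2+P_-^2),\qquad u^\top Yu=4^{-k-1}(P_+^2-P_-^2).
\]
Let $s=y\lin{\xx^\star,\ba}\in[\gamma,1]$. The first claim follows from $P_y\ge\gamma^k$ and $\norm Q\le1$.

For the second claim, choose $i\le k$ with $\beta^i\le s\le\beta^{i-1}$. Then
\[
\varrho\triangleq\frac{|P_{-y}|}{P_y}=\prod_{j=1}^k\frac{|s-\beta^j|}{s+\beta^j}\le\frac{s-\beta^i}{s+\beta^i}\le\frac{1-\beta}{1+\beta}.
\]
Hence $y\,u^\top Yu/u^\top Qu=(1-\varrho^2)/(1+\varrho^2)\ge(1-\varrho)/(1+\varrho)\ge\beta$.
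\end{proof}

We also use the regret bound for matrix multiplicative weights \cite{ak}. If the $\widehat M_j$ are symmetric, $\|\widehat M_j\|\le2$ and $\eta\le1/2$, then
\begin{equation}\label{eq:mmw}
\frac1J\sum_j\langle X_j,\widehat M_j\rangle\ge\lambda_{\max}\Big(\frac1J\sum_j\widehat M_j\Big)-4\eta-\frac{\ln(2D)}{\eta J}.
\end{equation}
Indeed, $e^{\eta\widehat M_j}\preceq I+\eta\widehat M_j+4\eta^2I$. By the Golden--Thompson inequality, step $j$ therefore increases $\ln\tr\exp(\eta\sum_i\widehat M_i)$ by at most $\eta\langle X_j,\widehat M_j\rangle+4\eta^2$. With our parameters, each of the last two terms in \eqref{eq:mmw} is at most $\beta/64$.

\begin{lemma}\label{le:oracle}
If $\mu$ satisfies A\ref{as:margin}, then $\mathrm{Peel}(\mu)$ takes at most $H(J+1)$ rounds and returns $h$ with $|h|\le1$ and $\E_\mu[y\,h(\ba)]\ge g$.
\end{lemma}

\begin{proof}
Consider one phase. Since $\zeta\le\nu/6$, we have $W^{-2}\succeq G+\frac\nu6I$. So $WGW\preceq I$ and $\norm W^2\le6/\nu$. Let
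\[
M_j=W\,\E_\mu[\ind_{S_j}\,y\,Y]\,W.
\]
From $-Q\preceq yY\preceq Q$ and $S_j\subseteq S$, we get $\norm{M_j}\le1$. Also $\|\widehat M_j-M_j\|\le6\zeta/\nu=\beta/64$. Thus \eqref{eq:mmw} applies.

\smallskip
\emph{A phase that returns gives a good predictor.} The sets $S_j$ are decreasing, and $|\lin{X_j,WY(\ba)W}|\le\pi_j(\ba)$. By the definition of $S_j$, this gives $|h|\le1$. Moreover,
\[
\E_\mu[yh]=\frac1{2HJ}\sum_j\lin{X_j,M_j}\ge\frac1{2H}\Big(\frac\beta8-\frac\beta{64}\Big)\ge g.
\]

\smallskip
\emph{Few examples are discarded.} We have $\E_\mu[\ind_S\pi_j]=\lin{X_j,WGW}\le1$. By Markov's inequality, $\mu(S\setminus S_J)\le1/(2H)$. So $\mu(S)\ge1/2$ throughout, including after phase $H$. Let $u$ be given by Lemma~\ref{le:witness}, and define
\[
m(S)=\E_\mu[\ind_S\,u^\top Qu].
\]
Then $\nu/2\le m(S)\le1$ throughout.

\smallskip
\emph{A phase that does not return halves $m$.} Suppose that $m(S_J)\ge m(S)/2$. We have
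\[
\norm{W^{-1}u}^2\le m(S)+\zeta+\nu/3\le2m(S).
\]
By Lemma~\ref{le:witness}, the unit vector $\tilde u=W^{-1}u/\norm{W^{-1}u}$ satisfies, for every $j$,
\[
\tilde u^\top M_j\tilde u\ge\frac{\beta\,m(S_j)}{2m(S)}\ge\frac\beta4.
\]
So \eqref{eq:mmw} gives $\frac1J\sum_j\langle X_j,\widehat M_j\rangle\ge\beta/4-3\beta/64\ge\beta/8$, and the phase returns.

\smallskip
If no phase returned, we would end with $m(S)\le2^{-H}\le\nu/4$. This contradicts $m(S)\ge\nu/2$.
\end{proof}

\noindent{\bf Error of the output.} Every $\mu$ passed to the oracle has a density with respect to $\cP$, so it satisfies A\ref{as:margin}. By Lemma~\ref{le:oracle} and the inequality $e^s\le1+s+s^2$ for $|s|\le1$, each update multiplies $\E_\cP w$ by at most $1-g^2/4$, even before the cutoff. After $B$ updates, $\E_\cP w\le\gamma/4$. If the loop ends earlier, then $\E_\cP w\le\gamma/2$.

By Markov's inequality, each cutoff affects a set of probability at most $1/w_{\max}$. Together the cutoffs affect probability at most $\gamma/2$. Every other example has final weight $\exp(-g\,y\,F(\ba)/2)$, which is at least $1$ if $yF(\ba)\le0$. The error is therefore at most $\gamma/2+\E_\cP w\le\gamma$.

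\medskip
\noindent{\bf Rounds.} We have $H=\cO(k\Lambda)$, $J=\cO(\beta^{-2}k\ln(2d))$ and $B=\cO(\beta^{-2}H^2\Lambda)$. Hence
\[
R\le B\big(1+H(J+1)\big)=\cO\big(\beta^{-4}k^4\Lambda^4\ln(2d)\big).
\]

\medskip
\noindent{\bf Agents and privacy.} Whenever the oracle is called, $\E_\cP w\ge\gamma/4$ and $0\le w\le w_{\max}$. Each matrix entry that it needs is a ratio $\E_\cP[w\varphi]/\E_\cP w$ with $|\varphi|\le1$. Suppose that the means of $w\varphi/w_{\max}$ and $w/w_{\max}$ are estimated within
\[
\delta_0=\frac{\gamma\zeta}{32Dw_{\max}}.
\]
Then the estimated denominator is at least $\gamma/8$, and the ratio has error at most $16w_{\max}\delta_0/\gamma=\zeta/(2D)$. The spectral error is therefore at most $\zeta$. The same accuracy suffices for the stopping test in Algorithm~\ref{alg:main}.

In total, $n_0=\cO(RD^2)$ means are estimated, and both $n_0$ and $1/\delta_0$ are $(d/\gamma)^{\cO(k)}$. Use $\cO(\alpha^{-2}\delta_0^{-2}\ln(6n_0))$ fresh agents for each mean. By Hoeffding's inequality, applied conditionally on the past, and a union bound, all estimates are accurate with probability at least $2/3$. (If inaccurate estimates make a step undefined, the server stops with an arbitrary output.) This gives $N=\alpha^{-2}(d/\gamma)^{\cO(k)}$.

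Each agent sends one sign whose mean lies in $[-\alpha/3,\alpha/3]$. Its likelihood ratio is at most $(1+\alpha/3)/(1-\alpha/3)\le e^\alpha$ for $\alpha\le1$. So A\ref{as:ldp} holds. \hfill$\blacksquare$

\end{document}
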